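# Hierarchical Tree Clustering Is Fixed-Parameter Tractable in the Cost of a Single Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The known fixed-parameter algorithms for finding an $\ell_1$-closest ultrametric use the total fitting error as their parameter. This error accumulates over all levels of the hierarchy and depends on the unit of measurement. We show that it is enough for each level to be easy on its own. If every connected component of every threshold graph is within $\kappa$ edge modifications of a disjoint union of cliques, then a closest ultrametric can be found in $2^{O(\kappa\log\kappa)}$ times polynomial time, for any number of levels. If the input is an ultrametric with $h$ arbitrarily corrupted entries, then a factor of $2^{O(h)}$ suffices. In contrast, the problem is NP-hard when every threshold graph is five vertex deletions away from a disjoint union of cliques.

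## 1. Introduction

A hierarchical clustering consists of one flat clustering for each distance threshold. Finding a best one can be difficult for two reasons: a single level may be hard to cluster, or good clusterings of different levels may fail to fit together. The standard hardness results need only the first reason. We ask whether the second one makes the problem intractable by itself.

**Hierarchical Tree Clustering.** A *distance function* $D$ on a set $X$ of $n$ elements assigns a value in $\{1,\dots,M+1\}$ to each unordered pair of distinct elements. It is an *ultrametric* if $D(x,y)\le\max\{D(x,z),D(y,z)\}$ for all distinct $x,y,z$. We study the following problem, M-Hierarchical Tree Clustering.

> **Input:** A distance function $D$ on $X$ and an integer $k\ge 0$.
> **Question:** Does some ultrametric $D'$ satisfy $\|D-D'\|_1:=\sum_{\{x,y\}}|D(x,y)-D'(x,y)|\le k$?

For us, $M$ is part of the input and numbers are written in binary, so rational data are covered by scaling. Our algorithms compute a closest ultrametric.

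For $1\le\theta\le M$, the *$\theta$-threshold graph* joins the pairs at distance at most $\theta$. A distance function is an ultrametric exactly if all its threshold graphs are *cluster graphs*, that is, disjoint unions of cliques. The case $M=1$ is Cluster Editing.

**Definition 1.** *The* level cost *$\kappa$ of $D$ is the least integer such that each connected component of each threshold graph can be made a cluster graph by at most $\kappa$ edge insertions and deletions. The* error count *$h$ of $D$ is the least number of pairs on which $D$ differs from an ultrametric.*

Every yes-instance has $\kappa\le h\le k$. Two examples show that both gaps are unbounded.

First, let $X=\{u,v\}\cup B$ and $M\ge n$. Let $D(u,v)$ and all distances within $B$ be $1$, and let $D(v,y)=M$ and $D(u,y)=M+1$ for $y\in B$. Raising $D(u,v)$ to $M+1$ gives an ultrametric, so $h=1$. It is cheaper, however, to raise every $D(v,y)$ by one. Any ultrametric with $D'(u,v)\le M$ must change $D(u,y)$ or $D(v,y)$ for each $y$. Thus *every* closest ultrametric changes at least $n-2$ entries, and a search tree that makes few changes cannot find one.

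Second, let $D(x_i,x_j)=\max\{i,j\}$, except that $D(x_{2i-1},x_{2i})=2i+1$ for $i\ge2$. Each threshold graph consists of isolated vertices and one clique with at most one missing edge, so $\kappa=1$. The triples $\{x_1,x_{2i-1},x_{2i}\}$ violate the ultrametric condition and share no pair, so $h\ge\lfloor n/2\rfloor-1$.

**Related Work.** The problem is NP-complete [13]. Ailon and Charikar [1] approximated it within a factor of $M+2$, and constant factors are now known [7, 2]. Guo, Hartung, Komusiewicz, Niedermeier, and Uhlmann [12] gave a search tree of size $O(3^k)$ and kernels with $O(k^2)$ and $O(Mk)$ elements. Their second kernelization processes the threshold graphs one at a time, which prompted our question. Cao and Chen [5] improved the running time and the kernel. For $M=1$, Firbas and Sorge [9] recently obtained time subexponential in $k$. We know of no earlier fixed-parameter algorithm for $\ell_1$ fitting with respect to $h$ or $\kappa$.

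Computing $h$ is a different problem, called Ultrametric Violation Distance [10, 3]. We use the result of Fomin, Golovach, and More [10] that an ultrametric differing from $D$ on $h$ pairs can be found in $9^h$ times polynomial time. As the first example shows, it can be an arbitrarily bad $\ell_1$ fit. Mazumder, Roy, and Rathore [14] study the effect of a few corrupted entries on the subdominant ultrametric. Yim and Gilbert [15] exploit the nesting of the threshold graphs to bound the fitting error in terms of bad triangles. Parameters that measure cost per layer have been used for Consensus Clustering [8] and for multi-layer and temporal Cluster Editing [6].

**Our Results.** We compute a closest ultrametric in $2^{O(h)}\cdot\mathrm{poly}$ time (Theorem 1) and, as our main result, in $2^{O(\kappa\log\kappa)}\cdot\mathrm{poly}$ time (Theorem 2). Both algorithms are deterministic. They rest on the fact that the clusters of a suitable optimal solution are edge expanders in the threshold graphs (Lemma 2). This also implies that some closest ultrametric changes only distances involving a set of at most $16h$ elements (Corollary 1). If edge modifications are replaced by vertex deletions in the definition of $\kappa$, then the problem is NP-hard for parameter value five (Theorem 3).

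**Basic Notation.** We write $\mathrm{poly}$ for a polynomial in $n+\log M$ and $\triangle$ for symmetric difference. Let $G_1\subseteq\dots\subseteq G_L$ be the distinct threshold graphs, so $L\le\binom n2+1$. Let $G_t=(X,E_t)$ arise from $w_t\ge1$ thresholds. We call $t$ a *level*.

Put $\sigma_t(x,y)=1$ if $\{x,y\}\in E_t$ and $\sigma_t(x,y)=-1$ otherwise. Then $\sigma_t(S)$ is the sum over all pairs within $S$, and $\sigma_t(S,S')$ is the sum over all pairs between disjoint sets $S$ and $S'$. We assume that $D$ is not an ultrametric, so $\kappa,h\ge1$.

## 2. A Simple Dynamic Programming Strategy

We use the usual decomposition of the error by thresholds [1, 7]. An ultrametric is a nested sequence of partitions, one per threshold. Its distance to $D$ is the total number of pairs on which these partitions disagree with the threshold graphs. If several thresholds give the same graph, we may use the best of their partitions for all of them.

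Hence it suffices to consider *hierarchies*: sequences $P_1,\dots,P_L$ of partitions of $X$ in which each refines the next. The distance of a hierarchy to $D$ is
$$\sum_{t=1}^L w_t\bigl(|E_t|-\gamma_t(P_t)\bigr),\qquad\text{where }\gamma_t(P):=\sum_{C\in P}\sigma_t(C).$$
So we have to maximize the *gain* $\sum_t w_t\gamma_t(P_t)$.

Let $P_0$ consist of the singletons. For $0\le t\le L$, the members of $P_t$ are the *$t$-clusters*. They form a tree, to which we add the root $X$ as the parent of all $L$-clusters. The root does not count as a cluster.

A family $\mathcal S$ of subsets of $X$ *captures* a hierarchy if, for each $1\le t\le L$, the $t$-clusters have an order $C_1,C_2,\dots$ in which all *prefix unions* $C_1\cup\dots\cup C_i$ belong to $\mathcal S$. Optimizing over trees built from a given set family is a familiar technique in phylogenetics (see [4]). We need the following version.

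**Proposition 1.** *Given a family $\mathcal S$ that captures some optimal hierarchy, a closest ultrametric can be computed in $|\mathcal S|^{O(1)}\cdot\mathrm{poly}$ time.*

*Proof.* Add $\emptyset$ and $X$ to $\mathcal S$. Let $\mathcal S^*$ consist of the nonempty sets $(S\setminus S')\cap S''$ with $S,S',S''\in\mathcal S$. For $S\in\mathcal S^*$ put $f_0(S):=0$ and
$$f_t(S):=\max\Bigl\{w_t\sigma_t(S)+f_{t-1}(S),\ \max\bigl(f_t(S_1)+f_t(S_2)\bigr)\Bigr\},$$
where the inner maximum ranges over the partitions of $S$ into two sets $S_1,S_2\in\mathcal S^*$. By induction, $f_t(S)$ is the gain of some nested partitions of $S$ on levels $1,\dots,t$, and these can be traced back.

In the captured hierarchy, let $C$ be a node whose children $C_1,\dots,C_r$ are $t$-clusters, listed in the order of level $t\ge1$. Every node is a difference of two members of $\mathcal S$, and $C_1\cup\dots\cup C_i$ is the intersection of $C$ with a prefix union. All these sets therefore lie in $\mathcal S^*$, and
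$$f_t(C)\ge\sum_i\bigl(w_t\sigma_t(C_i)+f_{t-1}(C_i)\bigr).$$
By induction on $t$, the value $f_L(X)$ is at least the optimal gain. □

## 3. Structure of Optimal Solutions and Exact Algorithms

In this section we construct two capturing families. Throughout, we fix an optimal hierarchy that maximizes $\sum_t|P_t|$ among all optimal hierarchies. For a $t$-cluster $C$ and $s\ge t$, let $C^s$ be the $s$-cluster containing $C$. A *block* of $C$ is a nonempty union of children of $C$.

We start with an exchange argument of the kind used for critical cliques [11, 12].

**Lemma 1.** *Let $C$ be a $t$-cluster with $t\ge1$, and let $Z$ be a block of $C$.*

*(a) If $Z\ne C$, then $\sigma_t(Z,C\setminus Z)>0$.*

*(b) For every $t$-cluster $\Gamma\neq C$ there is a level $s\ge t$ with $C^s\ne\Gamma^s$ and $\sigma_s(Z,\Gamma^s)\le\sigma_s(Z,C^s\setminus Z)$.*

*(c) If $\Gamma\ne C$ has the same parent as $C$, then $\sigma_t(C,\Gamma)\le0$.*

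*Proof.* (a) Otherwise, split $C$ into $Z$ and $C\setminus Z$ on level $t$ only. This gives a hierarchy with more clusters and no smaller gain.

(b) On every level $s\ge t$, move $Z$ from $C^s$ to $\Gamma^s$. The result is a hierarchy because $Z$ is a block. The gain changes by the sum of $w_s(\sigma_s(Z,\Gamma^s)-\sigma_s(Z,C^s\setminus Z))$ over the levels $s\ge t$ with $C^s\ne\Gamma^s$. This sum is nonempty and, by optimality, not positive.

(c) Apply (b) with $Z=C$. The only possible level is $s=t$. □

Part (a) concerns only cuts that respect the children of a cluster. The next lemma applies to all cuts.

**Lemma 2.** *For every $t$-cluster $C$ with $t\ge 1$ and every $Y\subseteq X$, the graph $G_t$ has at least $\min\{|C\cap Y|,|C\setminus Y|\}$ edges between $C\cap Y$ and $C\setminus Y$. In particular, $C$ induces a connected subgraph of $G_t$.*

*Proof.* Write $\mu(S):=\min\{|S\cap Y|,|S\setminus Y|\}$ and $\delta(S):=|S\cap Y|-|S\setminus Y|$. Call an edge *crossing* if exactly one of its ends is in $Y$. We use induction on $t$, noting that singletons have $\mu=0$.

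Let $C_+$ be the union of the children of $C$ with $\delta>0$, and let $C_-:=C\setminus C_+$. Put $a:=\delta(C_+)\ge0$ and $b:=-\delta(C_-)\ge0$. Let $m$ be the sum of $\mu$ over all children. Then $|C\cap Y|=m+a$ and $|C\setminus Y|=m+b$, so
$$\mu(C)=m+\min\{a,b\}.$$
By induction, and because the graphs are nested, at least $m$ crossing edges of $G_t$ lie inside the children. We may thus assume $a,b\ge1$.

Let $e$ be the number of crossing edges between $C_+$ and $C_-$. Give each pair in $C_+\times C_-$ the sign $-1$ if exactly one of its ends is in $Y$, and the sign $+1$ otherwise. The signs sum to $\delta(C_+)\delta(C_-)=-ab$. The value of $\sigma_t$ exceeds the sign only on crossing edges, and there it does so by $2$. By Lemma 1(a),
$$1\le\sigma_t(C_+,C_-)\le -ab+2e.$$
Hence $e\ge(ab+1)/2\ge\min\{a,b\}$. □

We now compare the optimal hierarchy with a flat clustering of one level. A *reference* for level $t$ is a partition $Q_t$ of $X$ into *classes*, together with a set $F_t$ of pairs. We require that a pair outside $F_t$ is an edge of $G_t$ if and only if it lies within a class.

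Let $\nu_t(S)$ be the sum of the degrees of the elements of $S$ in the graph $(X,F_t)$. A cluster $C$ of level at most $t$ is *$t$-clean* if $|C|>8\nu_t(C)$, and *$t$-dirty* otherwise. Let $N_t$ be the union of all $t$-dirty clusters of levels $0,\dots,t$. The inclusion-maximal ones among them are pairwise disjoint.

**Lemma 3.** *Fix a reference for level $t$.*

*(a) For every $t$-clean cluster $C$ there is a unique class $A$, called its* home*, with $|C\setminus A|\le\nu_t(C)<|C|/8$.*

*(b) Distinct $t$-clean $t$-clusters with the same home have different parents.*

*(c) If $x\notin N_t$, then the $t$-cluster of $x$ is $t$-clean, and its home is the class of $x$.*

*Proof.* (a) Every edge of $G_t$ that leaves a class is in $F_t$. By Lemma 2 and nesting, $\min\{|C\cap A|,|C\setminus A|\}\le\nu_t(C\cap A)$ for each class $A$. If the minimum were always $|C\cap A|$, then summing over the classes would give $|C|\le\nu_t(C)$. So some class has $|C\setminus A|\le\nu_t(C)$. It contains a strict majority of $C$ and is therefore unique.

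(b) Let $C$ and $C'$ have home $A$. A nonadjacent pair in $C\times C'$ has an end in $C\setminus A$, has an end in $C'\setminus A$, or belongs to $F_t$. Each case covers fewer than $|C||C'|/8$ pairs. Thus $\sigma_t(C,C')>0$, and Lemma 1(c) applies.

(c) We show by induction on the level of $C$ that $C\setminus A\subseteq N_t$ for every $t$-clean cluster $C$ with home $A$. For singletons, $C\setminus A$ is empty. Otherwise, let $x\in C\setminus A$ and let $Z$ be the child containing $x$. If $Z$ is $t$-dirty or has home $A$, then $x\in N_t$.

Suppose that $Z$ has a home $B\neq A$, and put $Z':=C\setminus Z$. Then
$$\tfrac78|Z|<|Z\cap B|\le|C\setminus A|<\tfrac18|C|.$$
So $|Z'|>\frac67|C|$, and therefore $|Z'\setminus A|<|Z'|/6$. An edge of $G_t$ between $Z$ and $Z'$ has an end in $Z\cap A$, has an end in $Z'\setminus A$, or belongs to $F_t$. The number of these edges is thus less than $(\frac18+\frac16+\frac18)|Z||Z'|<\frac12|Z||Z'|$. By nesting, the same holds on the level of $C$. This contradicts Lemma 1(a). □

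**A Single-Exponential Algorithm for the Error Count.** Compute an ultrametric $U$ that differs from $D$ on a set $F$ of $h$ pairs [10]. Let $T$ be the set of ends of these pairs.

For each level $t$, choose a threshold $\theta$ that gives $G_t$. Let $Q_t$ consist of the cliques forming the $\theta$-threshold graph of $U$, and put $F_t:=F$. The partitions $Q_t$ are nested, and being clean does not depend on $t$. The set $N:=N_L$ contains $T$ and every $N_t$, and $|N|\le8\cdot2h=16h$.

**Lemma 4.** *For every $1\le t\le L$, the partitions $P_t$ and $Q_t$ coincide on $X\setminus N$.*

*Proof.* Let $x,y\notin N$. If they share a $t$-cluster, then they share a class by Lemma 3(c). Conversely, suppose that they share a class of $Q_t$ but no $t$-cluster. Let $s\ge t$ be the last level on which their clusters differ. These two clusters have the same parent. They are clean and have the same home in $Q_s$ by Lemma 3(c). This contradicts Lemma 3(b). □

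Since no pair in $X\setminus N$ belongs to $F$, we obtain the following.

**Corollary 1.** *Some closest ultrametric agrees with $D$ on all pairs within a set of at least $n-16h$ elements.*

It remains to locate $N$.

**Lemma 5.** *Every $x\in N\setminus T$ lies in a class $A$ of some $Q_s$ with $A\cap T\ne\emptyset$ and $|A|\le3|A\cap N|$.*

*Proof.* Let $C$ be the lowest cluster that contains $x$ and meets $T$. Every dirty cluster meets $T$, so $C$ exists and $C\subseteq N$. Let $t\ge1$ be its level and $Z$ its child containing $x$. Then $Z\cap T=\emptyset$. For $s\ge t$, let $A_s$ be the class of $x$ in $Q_s$.

An edge of $G_t$ with an end outside $T$ stays within a class. Since $Z$ is connected, $Z\subseteq A_t$. A shortest path from $x$ to $T$ inside $C$ shows that $A_t$ meets $T$. If $A_t\subseteq N$, we are done.

Otherwise, let $\Gamma$ be the $t$-cluster of an element of $A_t\setminus N$. Then $\Gamma\ne C$. Let $s$ be the level given by Lemma 1(b). The cluster $\Gamma^s$ is clean with home $A_s$, and it contains $A_s\setminus N$ by Lemma 4. In particular, $C^s\cap A_s\subseteq N$. Every element of $Z$ has closed neighborhood $A_s$ in $G_s$. Hence
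$$\tfrac34|Z|\,|A_s\setminus N|\le\tfrac34|Z|\,|\Gamma^s|\le\sigma_s(Z,\Gamma^s)\le\sigma_s(Z,C^s\setminus Z)\le|Z|\,|A_s\cap N|.$$
Thus $|A_s|\le\frac73|A_s\cap N|$. □

**Theorem 1.** *A closest ultrametric can be computed in $2^{O(h)}\cdot\mathrm{poly}$ time.*

*Proof.* Among the classes provided by Lemma 5, take the inclusion-maximal ones. They are disjoint, so their total size is at most $3|N|\le48h$. Together with $T$ they form a set $N^*\supseteq N$ of size at most $50h$.

Since the $Q_s$ are nested, each of these classes is determined by its size and one element of $T$ that it contains. So $N^*$ is described by at most $2h$ nonnegative integers with sum at most $48h$. This leaves at most $\binom{50h}{2h}\le2^{50h}$ candidates for $N^*$.

For each $t$, fix an order $A_1,A_2,\dots$ of $Q_t$. Let $\mathcal S$ contain all sets $(A_1\cup\dots\cup A_j)\triangle N'$, where $j\ge0$ and $N'$ is a subset of a candidate. Then $|\mathcal S|\le2^{100h}L(n+1)$.

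List first the $t$-clusters that meet $X\setminus N$, in the order of the classes corresponding to them by Lemma 4, and then the other $t$-clusters. Every prefix union agrees outside $N$ with some $A_1\cup\dots\cup A_j$. Hence $\mathcal S$ captures the hierarchy, and Proposition 1 applies. □

**An Algorithm for the Level Cost.** We now choose different references. Solve Cluster Editing optimally on each component of each $G_t$, using the search tree of size $O(3^\kappa)$ [12]. This also determines $\kappa$. Let $Q_t$ be the resulting partition of $X$ and $F_t$ the set of modified pairs.

Every class, every pair of $F_t$, and every cluster of level at most $t$ lies within a component of $G_t$. Each component $K$ contains at most $\kappa$ pairs of $F_t$, so
$$|N_t\cap K|\le16\kappa.\tag{1}$$

The partitions $Q_t$ need no longer be nested, and each level may have different dirty clusters. The next lemma shows that a large class nevertheless stays essentially in one piece, however many levels lie above it.

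**Lemma 6.** *Let $A\in Q_t$ with $|A|\ge70\kappa$.*

*(a) Exactly one $t$-clean $t$-cluster $\Gamma$ has home $A$, and $|A\setminus\Gamma|\le16\kappa$.*

*(b) Let $Z$ be a block of a $t$-cluster $C\ne\Gamma$, and suppose that $d:=|Z\cap A|-|Z\setminus A|>0$. Then $d\,(|A|-64\kappa)\le4\kappa|Z|$.*

*Proof.* We use downward induction on $t$. First we find a cluster $\Gamma$ that satisfies a weaker bound than the one in (a). Then we prove (b) for this cluster, and finally we deduce (a).

For each level $s\ge t$, the set $A$ lies within one class $A_s$ of $Q_s$. Otherwise $Q_s$ would separate at least $|A|-1>2\kappa$ pairs of $A$. Each of them is either a nonedge of $G_t$, and then in $F_t$, or an edge of $G_s$, and then in $F_s$. This is impossible, since $A$ lies in one component of $G_t$ and of $G_s$.

For $s>t$, let $\Gamma_s$ be the cluster that the induction hypothesis gives for $A_s$. Put $\Gamma_{L+1}:=X$. By (1) and the hypothesis, all but at most $32\kappa$ elements of $A$ lie in $\Gamma_{t+1}\setminus N_t$. By Lemma 3(b) and (c), these elements lie in a single $t$-clean $t$-cluster $\Gamma$ with home $A$.

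As $|A\cap\Gamma|\ge38\kappa>16\kappa$, the cluster $\Gamma$ meets every $\Gamma_s$, so $\Gamma^s=\Gamma_s$. Using Lemma 3(a), we obtain for all levels $s\ge t$
$$|A_s\setminus\Gamma^s|\le32\kappa\qquad\text{and}\qquad|\Gamma^s\setminus A_s|\le2\kappa.\tag{2}$$

Next, let $Z$ and $C$ be as in (b), and take $s$ from Lemma 1(b). Put $d_s:=|Z\cap A_s|-|Z\setminus A_s|\ge d$. Let $\hat\sigma$ be $+1$ on pairs within a class of $Q_s$ and $-1$ on all other pairs. For $y\notin Z$, we have $\hat\sigma(Z,\{y\})=d_s$ if $y\in A_s$, and $-|Z|\le\hat\sigma(Z,\{y\})<0$ otherwise. Since $C^s$ and $\Gamma^s$ are disjoint, (2) yields
$$\hat\sigma(Z,\Gamma^s)\ge d_s(|A_s|-32\kappa)-2\kappa|Z|,\qquad\hat\sigma(Z,C^s\setminus Z)\le32\kappa d_s.$$
The functions $\hat\sigma$ and $\sigma_s$ differ on at most $\kappa$ pairs with an end in $Z$. Therefore
$$0\ge\sigma_s(Z,\Gamma^s)-\sigma_s(Z,C^s\setminus Z)\ge d_s(|A_s|-64\kappa)-2\kappa|Z|-2\kappa,$$
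which implies (b).

Finally, suppose that $C\ne\Gamma$ is another $t$-clean $t$-cluster with home $A$. For $Z=C$ we have $d>\frac34|Z|$, so $d(|A|-64\kappa)>\frac92\kappa|Z|$. This contradicts (b). Hence $\Gamma$ is unique, $A\setminus\Gamma\subseteq N_t$ by Lemma 3(c), and (1) completes the proof. □

Part (b) says that a small block with a majority in a very large class must belong to the main cluster of that class. We use this to enumerate the small clusters.

Put $\lambda:=129\kappa^2$. For nonempty $Z\subseteq X$, let
$$W_t(Z):=\{y\notin Z\mid\sigma_t(Z,\{y\})>0\}.$$
These sets grow with $t$. Let $W(Z)$ be the largest of them with at most $\lambda$ elements, or $\emptyset$ if there is none. Define the *$u$-reachable* sets, simultaneously for all $u\in X$, by two rules:

- The set $\{u\}$ is $u$-reachable.
- If $Z$ is $u$-reachable, $y\in W(Z)$, and $Z'$ is $y$-reachable and disjoint from $Z$, then $Z\cup Z'$ is $u$-reachable.

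This definition depends only on the input.

**Lemma 7.** *For each $u$, there are at most $(4\lambda)^z$ $u$-reachable sets of size $z$, and they can be listed in $\lambda^{O(z)}\cdot\mathrm{poly}$ time. Every cluster $C$ with $|C|\le16\kappa$ is $u$-reachable for each $u\in C$.*

*Proof.* Let $r_z$ be the maximum, over all $u$, of the number of $u$-reachable sets of size $z$. Then $r_1=1$ and $r_z\le\lambda\sum_{i=1}^{z-1}r_ir_{z-i}$. So $r_z$ is at most $\lambda^{z-1}$ times the $(z-1)$st Catalan number, and hence at most $(4\lambda)^z$. The sets can be generated in order of size.

Now let $C$ be a $t$-cluster with $t\ge1$ and $|C|\le16\kappa$.

> *Claim.* Every block $Z$ of $C$ satisfies $W_t(Z)\subseteq W(Z)$.

At most $\kappa$ elements of $W_t(Z)$ form a pair of $F_t$ with an element of $Z$. Any other element of $W_t(Z)$ lies in a class that contains more than half of $Z$, and there is at most one such class $A$.

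Suppose that $|A|>64\kappa^2+64\kappa$. As $4\kappa|Z|\le64\kappa^2$, Lemma 6(b) forces $C$ to be the cluster $\Gamma$ belonging to $A$. But then $|C|\ge|A|-16\kappa>16\kappa$, a contradiction. Hence $|W_t(Z)|\le64\kappa^2+65\kappa\le\lambda$, which proves the claim.

We finish by induction on the level, singletons being immediate. Start with the child $Z$ of $C$ that contains $u$. It is $u$-reachable by induction. While $Z\ne C$, Lemma 1(a) provides some $y\in(C\setminus Z)\cap W_t(Z)$. By the claim, $y\in W(Z)$. The child containing $y$ is $y$-reachable, so adding it to $Z$ gives a larger $u$-reachable block. □

**Theorem 2.** *A closest ultrametric can be computed in $2^{O(\kappa\log\kappa)}\cdot\mathrm{poly}$ time.*

*Proof.* Fix a level $t$ and a component $K$ of $G_t$. The set $N_t\cap K$ is a disjoint union of $t$-dirty clusters of total size at most $16\kappa$. Each of them contains one of the at most $2\kappa$ ends of pairs of $F_t$ in $K$.

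Choose for each such end $u$ either the empty set or a $u$-reachable set, with total size at most $16\kappa$, and call the union a *candidate*. By Lemma 7, $N_t\cap K$ is a candidate, and the number of candidates is at most
$$\binom{18\kappa}{2\kappa}(4\lambda)^{16\kappa}=2^{O(\kappa\log\kappa)}.$$

Order the classes $A_1,A_2,\dots$ of $Q_t$ so that the classes of each component are consecutive. For all $t$ and $j$, put into $\mathcal S$ every set
$$(A_1\cup\dots\cup A_{j-1}\cup S)\,\triangle\,N'$$
that satisfies two conditions:

- $S\subseteq A_j$, and $S=A_j$ if $|A_j|\ge70\kappa$.
- $N'$ is a subset of a candidate for the component containing $A_j$.

There are at most $2^{70\kappa}$ choices for $S$ and at most $2^{16\kappa}$ subsets of each candidate. So $\mathcal S$ can be listed within the claimed time. By Proposition 1, it remains to show that $\mathcal S$ captures the hierarchy.

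List the $t$-clusters component by component, using the same order of components as above. Within a component, list first the $t$-clean clusters by the index of their home, and then the $t$-dirty ones. Consider a prefix union $Y$ whose last cluster $C$ lies in the component $K$. Let $A_j$ be the home of $C$ if $C$ is $t$-clean, and the last class of $K$ otherwise.

The set $Y$ contains all earlier components and avoids all later ones. For a class $A_i\subseteq K$, Lemma 3(c) shows that $Y$ contains $A_i\setminus N_t$ if $i<j$ and avoids it if $i>j$.

If $|A_j|\ge70\kappa$, then only one $t$-clean $t$-cluster has home $A_j$ by Lemma 6(a). In this case $Y$ contains $A_j\setminus N_t$, and we take $S:=A_j$. Otherwise we take $S:=Y\cap A_j$. In both cases, $Y$ differs from $A_1\cup\dots\cup A_{j-1}\cup S$ only within $N_t\cap K$. Thus $Y\in\mathcal S$. □

## 4. Hardness for Few Vertex Deletions per Level

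Theorem 2 does not extend from a few wrong pairs per level to a few wrong elements per level. In the following reduction, two elements hold together a growing cluster that records one choice after another.

**Theorem 3.** *M-Hierarchical Tree Clustering with distances encoded in binary is NP-hard, even if every threshold graph can be made a cluster graph by deleting at most five vertices.*

*Proof.* We reduce from 3-Coloring. Let $H$ be a graph on $\{1,\dots,m\}$. We first construct the threshold graphs, then analyze them level by level, and finally choose the distances.

*The graphs.* There are $q:=4m+3$ *ordinary* elements: $p$, $p'$, the elements $v_0,\dots,v_m$, and the members of $Y_j:=\{y_{j,1},y_{j,2},y_{j,3}\}$ for $1\le j\le m$. In addition, there is a set $B$ of $q^2$ elements. Let $L:=3m+1$. The edges of $G_1$ form the two cliques $B$ and $\{p,p',v_0\}$. For $j=1,\dots,m$, we add edges as follows.

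- In $G_{3j-1}$, join each $y_{j,a}$ to $p$ and $p'$. Also join it to every $y_{i,b}$ with $i<j$, unless $b=a$ and $\{i,j\}$ is an edge of $H$.
- In $G_{3j}$, join $v_j$ to $p,p',v_0,\dots,v_{j-1}$.
- In $G_{3j+1}$, complete $B\cup Y_1\cup\dots\cup Y_j$ to a clique.

Deleting $\{p,p'\}\cup Y_j$ turns each of these three graphs into a cluster graph.

For $c\in\{1,2,3\}^j$ with $0\le j\le m$, let $\Pi(c)$ be the partition with the two parts
$$Z:=\{p,p',v_0,\dots,v_j,y_{1,c_1},\dots,y_{j,c_j}\},\qquad\Gamma:=(B\cup Y_1\cup\dots\cup Y_j)\setminus Z,$$
and singletons otherwise. The value $g_{3j+1}:=\gamma_{3j+1}(\Pi(c))$ does not depend on $c$, because permuting any $Y_i$ is an automorphism of $G_{3j+1}$. For $j\ge1$, put $g_{3j-1}:=g_{3j-2}+1$ and $g_{3j}:=g_{3j-2}+3$.

> *Claim.* Some hierarchy has $(\gamma_1(P_1),\dots,\gamma_L(P_L))$ lexicographically at least $(g_1,\dots,g_L)$ if and only if $H$ is 3-colorable.

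*Proof of the claim.* The unique maximizer of $\gamma_1$ is the partition $\Pi$ of the empty sequence, and it has value $g_1$.

Suppose that $P_{3j-2}=\Pi(c)$ with $c\in\{1,2,3\}^{j-1}$ and parts $Z$ and $\Gamma$. Call $y_{j,a}$ *admissible* if $c_i\ne a$ for all neighbors $i<j$ of $j$ in $H$. For each of the next three levels $t$, we examine the maximizers of $\gamma_t$ among the coarsenings of $P_{t-1}$, assuming that all earlier values $g$ were attained.

Changing a partition alters the contribution of the pairs of ordinary elements by less than $q^2$. On the other hand, for a part $S\ne\Gamma$ of $P_{t-1}$, the value $\sigma_t(S,B)$ is a multiple of $q^2$. So a maximizer merges $S$ with $\Gamma$ if this value is positive, and keeps them apart if it is negative. In the three steps below it is always negative, except that it is positive for singletons from $Y_j$ on level $3j+1$. Indeed, the part containing $Z$ has at most $j$ elements adjacent to $B$ and at least $j+2$ others.

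**Level $3j-1$.** The partition $\Pi(c)$ keeps the value $g_{3j-2}$ on this level and the next, since every new edge has a singleton of $\Pi(c)$ as an end. On both levels these singletons are pairwise nonadjacent. On this level, those outside $Y_j$ are isolated, so a maximizer only adds elements of $Y_j$ to $Z$.

For admissible $y\in Y_j$ we have $\sigma_{3j-1}(Z,\{y\})=2+(j-1)-j=1$. For the other $y\in Y_j$ this value is at most $-1$. Adding $r$ elements thus gains at most $r-\binom r2\le1$. Hence $g_{3j-1}$ cannot be exceeded, and it is attained exactly by adding one or two admissible elements.

**Level $3j$.** A maximizer arises from $\Pi(c)$ by adding to $Z$ some $r$ elements of $Y_j$ and possibly $v_j$. By nesting, $r\ge1$. Adding $v_j$ contributes $(j+2)-(j-1)-r=3-r$. The total increase over $g_{3j-2}$ is therefore at most $3$, $2$, and $0$ for $r=1,2,3$, respectively. Hence $g_{3j}$ cannot be exceeded, and it is attained exactly when $Z$ has received $v_j$ and one admissible element $y_{j,a}$.

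**Level $3j+1$.** A maximizer merges $\Gamma$ with the other two elements of $Y_j$ and with nothing else. All remaining singletons are isolated. So the unique maximizer is $\Pi(c,a)$, with value $g_{3j+1}$.

By induction, a hierarchy whose vector is lexicographically at least $g$ attains every $g_t$. It therefore selects an admissible color for each vertex, which gives a proper coloring. Conversely, selecting the colors of a proper coloring attains every $g_t$. This proves the claim.

*The distances.* Put $w_t:=n^{2(L-t)}$ and
$$M:=\sum_tw_t,\qquad D(x,y):=1+\sum_{t:\,\{x,y\}\notin E_t}w_t,\qquad k:=\sum_tw_t(|E_t|-g_t).$$
These numbers have polynomial length, and $G_t$ is the threshold graph for exactly $w_t$ thresholds. A hierarchy has distance at most $k$ to $D$ if and only if $\sum_tw_t(\gamma_t(P_t)-g_t)\ge0$.

Since $|\gamma_t(P_t)-g_t|\le n(n-1)+3\le n^2-1$, the sign of this sum is that of its first nonzero term, if there is one. The theorem now follows from the claim. □

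## 5. Conclusion

For exact $\ell_1$ fitting, the exponential part of the running time can be confined to the cost of the hardest connected flat instance in the data. Neither the number of levels nor the magnitude of the errors has to enter the parameter. Once a few elements per level may behave arbitrarily, reconciling the levels is NP-hard by itself.

We have not optimized the constants in the exponents and have run no experiments. Three questions remain open. Can the running time in Theorem 2 be made single-exponential in $\kappa$? Is there a kernel of size polynomial in $h$, as Corollary 1 suggests? Does Theorem 3, whose proof uses exponentially large distances, also hold when $M$ is polynomial in $n$?

## References

[1] Ailon, N., and Charikar, M. 2005. Fitting tree metrics: Hierarchical clustering and phylogeny. In *Proc. 46th FOCS*, 73–82.

[2] An, H.-C.; Kao, M.-J.; Lee, C.; and Lee, M.-T. 2025. Handling LP-based rounding for hierarchical clustering and fitting distances by ultrametrics. In *Proc. 66th FOCS*.

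[3] Bandyapadhyay, S.; Lochet, W.; Lokshtanov, D.; Saurabh, S.; Sonar, C.; Surianarayanan, V.; and Xue, J. 2026. How to fix a broken metric: A linear kernel, tight bounds, and tree metrics. arXiv:2610.07690.

[4] Bryant, D., and Steel, M. 2001. Constructing optimal trees from quartets. *J. Algorithms* 38(1):237–259.

[5] Cao, Y., and Chen, J. 2013. On parameterized and kernelization algorithms for the hierarchical clustering problem. In *Proc. 10th TAMC*.

[6] Chen, J.; Molter, H.; Sorge, M.; and Suchý, O. 2017. Cluster editing for multi-layer and temporal graphs. arXiv:1709.09100.

[7] Cohen-Addad, V.; Das, D.; Kipouridis, E.; Parotsidis, N.; and Thorup, M. 2021. Fitting distances by tree metrics minimizing the total error within a constant factor. In *Proc. 62nd FOCS*. arXiv:2110.02807.

[8] Dörnfelder, M.; Guo, J.; Komusiewicz, C.; and Weller, M. 2011. On the parameterized complexity of consensus clustering. In *Proc. 22nd ISAAC*.

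[9] Firbas, A., and Sorge, M. 2026. Cluster editing in subexponential fixed-parameter time. arXiv:2611.27956.

[10] Fomin, F. V.; Golovach, P. A.; and More, Y. H. 2026. Ultrametric violation distance: Polynomial kernel and FPT algorithm. In *Proc. IPEC*. arXiv:2608.09546.

[11] Guo, J. 2009. A more effective linear kernelization for Cluster Editing. *Theor. Comput. Sci.* 410(8–10):718–726.

[12] Guo, J.; Hartung, S.; Komusiewicz, C.; Niedermeier, R.; and Uhlmann, J. 2010. Exact algorithms and experiments for hierarchical tree clustering. In *Proc. 24th AAAI*.

[13] Křivánek, M., and Morávek, J. 1986. NP-hard problems in hierarchical-tree clustering. *Acta Informatica* 23(3):311–323.

[14] Mazumder, A.; Roy, A.; and Rathore, P. 2026. On Hamming-Lipschitz type stability of the subdominant (minmax) ultrametric: Theory and simple proofs. arXiv:2608.04014.

[15] Yim, J.-H., and Gilbert, A. C. 2024. Fitting trees to $\ell_1$-hyperbolic distances. arXiv:2409.01010.
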